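# PAC Continuous State Online Multitask Reinforcement Learning without Shared Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that faces a long series of reinforcement learning tasks should need less experience for the later ones. The PAC guarantee of Liu, Guo and Brunskill for continuous states requires the tasks to repeat $C$ well-separated models. We show that it is enough for them to repeat $C$ optimal Q-functions. Every task may have its own adversarially chosen dynamics and rewards, and no separation is needed. After an initial exploration phase, our algorithm is $\epsilon$-optimal on all but

$$O\left(\frac{C\,Q_{max}^2}{\epsilon^2(1-\gamma)}\ln\frac{CT}{\delta}\right)$$

steps of each task, where $T$ is the number of tasks. This is linear rather than quadratic in $C$, and it involves neither the diameter nor the covering number. We prove that it is optimal up to the logarithm, even for well-separated Q-functions. We also prove that with short tasks no initial phase of polynomial cost can lead to such a bound.

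## 1. INTRODUCTION

Two reinforcement learning (RL) tasks can call for the same decisions although their dynamics are very different. For example, the transitions of a Markov decision process (MDP) can be rerouted freely among states of equal value without changing its optimal Q-function. An agent may therefore meet a few Q-functions again and again without ever meeting the same MDP twice. We ask how much exploration it needs in that case.

Liu, Guo and Brunskill [13] gave a probably approximately correct (PAC) analysis of online multitask RL with continuous states. Their tasks are drawn from $C$ fixed MDPs of diameter $D$, whose optimal Q-functions are Lipschitz and differ pairwise by a gap $\Gamma$. Their algorithm, COMRLI, explores the first tasks fully. It identifies each later task by returning repeatedly to places where the Q-functions differ. Their main theorem charges each later task

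$$\widetilde O\left(\frac{C\,Q_{max}^2}{\Gamma^2}\Big(CD+\frac1{1-\gamma}\Big)\right)\tag{1}$$

suboptimal steps. Their Section 4.4 raises the possibility of grouping different MDPs that have the same Q-function, and explains why COMRLI cannot do it: without shared dynamics, the agent does not know how to reach the informative places.

We resolve this problem. Our algorithm also has two phases, and its first phase builds a library of Q-functions. Its second phase does not navigate or try to identify the task. It follows the most optimistic remaining entry of the library, while every entry bets against that entry's predictions after actions that it considers poor. An entry that loses too much is discarded.

Theorem 1 gives the resulting guarantee, and Theorem 2 shows that its per-task term is optimal up to a logarithm. The same construction shows that (1) cannot hold for $\Gamma\gg\epsilon$ under only the assumptions stated in [13]. Theorem 3 shows that a requirement we keep from [13], namely that tasks be long and explorable, cannot simply be dropped.

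## 2. RELATED WORK

The two-phase approach is due to Brunskill and Li [1], who studied finite MDPs and later allowed adversarial task orders [2]. COMRLI combines it with the exploration method of [5] and the continuous-state analysis of [16]. Later work treats regret for separated models [4, 14, 15] and transfer with a generative model [17]. All of these assume a finite collection of transition models, up to small perturbations. Value transfer between tasks with different dynamics has been studied through distances between MDPs [12] and through corrected Bellman targets [3]. To our knowledge, neither approach gives a per-task bound in terms of the number of Q-functions.

The result closest to our second phase is that of Lattimore, Hutter and Sunehag [11]. Given $C$ complete candidate models, they obtain $\widetilde O(C\epsilon^{-2}(1-\gamma)^{-3})$ suboptimal steps and a nearly matching lower bound. Their algorithm evaluates each candidate's policy in every other candidate's model, which a list of Q-functions does not allow. We attain the same rate from approximate Q-functions alone, although each is compatible with infinitely many models.

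Several of our ingredients have precedents. Optimistic elimination of value functions appears in [20] for deterministic systems and in [6] for episodic problems with resets. Testing by betting goes back to Ville [18]; see also [19]. Our exploration routine is a stochastic relative of real-time search [8]. The waiting states in Theorem 2 follow [10, 11]. Hiding a combination lock in a mixture of MDPs, as in Theorem 3, is an idea from [9].

## 3. PROBLEM SETTING

The agent faces $T$ tasks, each lasting $H\ge3$ steps. Each task is an MDP with state space $S$, finite action set $A$, discount factor $\gamma\in(0,1)$ and random rewards in $[0,1]$. Transitions, rewards and initial states depend on the task and are unknown.

We write $h=1/(1-\gamma)$, and $Q^*,V^*$ for the optimal value functions of the current task. A known number $Q_{max}\ge1$ bounds $Q^*$ in every task. We fix $0<\epsilon\le Q_{max}$ and $0<\delta<1$. All norms are supremum norms.

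Within a task, $\mathbb E_t$ denotes expectation given the task and the history up to the state $s_t$. Let $V^{\rm alg}_t=\mathbb E_t\sum_{u\ge t}\gamma^{u-t}r_u$ be the return that the algorithm would collect if the task continued indefinitely. Step $t\le H$ is a *mistake* if $V^*(s_t)-V_t^{\rm alg}>\epsilon$. The sample complexity is the total number of mistakes [7].

## 4. ALGORITHM

Algorithm 1 gives the overall procedure, with parameters defined below. The library is the only information carried between tasks.

> **Algorithm 1: Multitask RL with a Library of Q-functions**
>
> Start with an empty library.
>
> 1. In each of the first $T_1$ tasks, run Algorithm 2 and compute an estimate $\widehat Q$. Act greedily with respect to $\widehat Q$ for the rest of the task. Add $\widehat Q$ to the library if its distance from every entry exceeds $3\alpha$.
> 2. In each later task, run Algorithm 3 afresh with the whole library.

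### 4.1 Assumptions and definitions

Put

$$\alpha=\frac{\epsilon(1-\gamma)}{2400\ln H},\qquad \xi=\frac{\alpha(1-\gamma)}2 .$$

**Assumption 1.** The optimal Q-function of every task is $L_Q$-Lipschitz for a known metric $d$ on $S\times A$. The space $S$ has a known finite partition into measurable *regions*, such that $d[(s,a),(s',a)]\le\xi/L_Q$ for all $a$ whenever $s,s'$ lie in the same region.

A *cell* is a region paired with an action. The number of cells, $\mathcal N$, plays the role of the covering number.

**Assumption 2.** The possible tasks form $C$ clusters, and the optimal Q-functions of any two tasks in a cluster are within distance $\alpha$. The clusters of successive tasks are drawn independently from a fixed distribution that gives each cluster probability at least $p_{min}$. An adversary who sees the past then chooses any MDP from the drawn cluster.

A cluster may be infinite, and its members need not have similar transitions or rewards. Different clusters may be arbitrarily close. The algorithm knows $p_{min}$ but not $C$.

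**Assumption 3.** There is a known $D$ such that, for every task and region $X$, some function $W_X:S\times A\to[0,D]$ is constant on cells and satisfies

$$W_X(s,a)\ge1+\mathbb E\big[\mathbf 1\{s'\notin X\}\min_{a'}W_X(s',a')\mid s,a\big]\quad\text{for all }(s,a).$$

This is a diameter condition for policies that see only the current region. The functions $W_X$ are unknown to the algorithm. A finite MDP with singleton regions satisfies the condition with $D$ equal to its diameter plus one. More generally, if the optimal expected hitting time of $X$ varies by at most $1/2$ within each cell, twice its supremum on each cell serves as $W_X$.

COMRLI tacitly uses smoothness of this kind when it applies a Lipschitz bonus to its navigation values. We use Assumption 3 only in phase 1, and the remark in Section 5.2 weakens it to plain reachability.

The remaining parameters of phase 1 are

$$T_1=\Big\lceil\frac1{p_{min}}\ln\frac4{p_{min}\delta}\Big\rceil,\qquad \iota_1=\ln\frac{8\mathcal N^2HT_1}{\delta},\qquad m=\Big\lceil\frac{2Q_{max}^2\iota_1}{\xi^2}\Big\rceil .$$

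### 4.2 Phase 1

The aim is to record $m$ samples from every cell. A region is *open* while one of its cells has fewer than $m$ samples. The algorithm maintains a function $f$, constant on cells, that underestimates the time needed to reach an open region. Let $\bar f(s)=0$ if $s$ is in an open region, and $\bar f(s)=\min_af(s,a)$ otherwise.

> **Algorithm 2, Phase 1: Explore**
>
> Set $f=0$ and $\eta=1/(2D^2\iota_1)$. While some region is open, act as follows at the current state $s$.
>
> 1. If $s$ is in an open region, play an action whose cell has fewer than $m$ samples. Record the reward and next state as a sample of that cell.
> 2. Otherwise take a *travel step*. Play $a\in\arg\min_af(s,a)$, observe $s'$, and on the cell of $(s,a)$ set $f\leftarrow(1-\eta)f+\eta\big(\tfrac12+\bar f(s')\big)$.

For $(s,a)$ in a cell with samples $(r_l,s_l')_{l\le m}$, define

$$(\widehat{\mathcal B}Q)(s,a)=\frac1m\sum_{l=1}^m\Big(r_l+\gamma\max_{a'}Q(s_l',a')\Big).$$

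This operator is a $\gamma$-contraction on bounded functions. The estimate $\widehat Q$ is its fixed point, clipped to $[0,Q_{max}]$.

### 4.3 Phase 2

Let the library be $Q_1,\dots,Q_K$, and let $V_j(s)=\max_aQ_j(s,a)$. Put

$$B=2Q_{max},\quad \theta=\frac{\epsilon}{20B},\quad \sigma=\frac{\theta}{\ln H},\quad \beta=\frac{5\alpha}B=\frac{(1-\gamma)\sigma}{24},\quad \iota=\ln\frac{24KT}\delta,$$

$$\phi(w)=\frac\sigma8\ln\big(1+e^{(w-\theta)/\sigma}\big).$$

> **Algorithm 3, Phase 2: Bet and Eliminate**
>
> Make all entries active. Set $Z_{i,j}=0$ and $w_{j,0}=\lambda_{j,0}=0$ for all $i,j$. For $t=1,2,\dots$:
>
> 1. Choose an active entry $i_t$ and an action $a_t$ maximizing $Q_i(s_t,a)$, with a fixed rule for ties.
> 2. For every $j$, active or not, set
> $$g_{j,t}=\frac{V_j(s_t)-Q_j(s_t,a_t)}B,\qquad w_{j,t}=\min\{2\theta,\ \gamma w_{j,t-1}+g_{j,t}\},$$
> $$\lambda_{j,t}=\max\{\gamma\lambda_{j,t-1},\ \phi(w_{j,t})\}.$$
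> 3. Play $a_t$, observe $r_t$ and $s_{t+1}$, and set
> $$q_t=1-\frac{Q_{i_t}(s_t,a_t)}B,\qquad y_t=1-\frac{r_t+\gamma V_{i_t}(s_{t+1})}B.$$
> 4. For every $j$, add $\ \ln\dfrac{1+\lambda_{j,t}y_t}{1+\lambda_{j,t}q_t}-2\beta\lambda_{j,t}\ $ to $Z_{i_t,j}$.
> 5. If $\max_jZ_{i_t,j}\ge\iota$, deactivate $i_t$, unless it is the only active entry.

Both $q_t$ and $y_t$ lie in $[0,1]$. Each step takes $O(K|A|)$ table lookups and arithmetic operations.

### 4.4 Motivation for the Bets

A wrong entry may predict well on most steps, so its average Bellman residual can be small even when it causes many mistakes. The test has to concentrate on the right steps, and it has no model with which to find them.

The correct entry can find them, because its $g_{j,t}$ is nearly the true loss of the action just chosen. The chosen entry promises at least roughly the optimal value, so after such a loss its promise must fail during the next effective horizon. The stake $\lambda_{j,t}$ bets on that failure. Since the correct entry is unknown, every entry bets.

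The ratio in step 4 makes consecutive payoffs nearly cancel, which gives the optimal dependence on the horizon without variance estimates. The function $\phi$ keeps stakes small until the accumulated loss exceeds what errors in the library could explain.

## 5. THEORETICAL GUARANTEES

The required task length is

$$H_{min}=\mathcal ND\,(5m+8D^2\iota_1)=O\left(\max\Big\{D^2,\frac{Q_{max}^2}{\alpha^2(1-\gamma)^2}\Big\}\mathcal ND\,\iota_1\right).$$

In spaces of finite covering dimension, this depends only polylogarithmically on $H$.

**THEOREM 1.** *Suppose that Assumptions 1–3 hold, $H\ge H_{min}$ and $T\ge T_1$. With probability at least $1-\delta$, Algorithm 1 makes at most*

$$T_1H_{min}+(T-T_1)\cdot O\left(\frac{C\,Q_{max}^2}{\epsilon^2(1-\gamma)}\ln\frac{CT}\delta\right)$$

*mistakes. The implied constant is absolute, and the per-task bound holds separately in every task of phase 2.*

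We compare the two terms with Theorem 1 of [13], which does not cover tasks that share only their Q-functions.

Consider first the per-task term. When no gap is known, [13] proposes $\Gamma=\epsilon/2$. Up to logarithms, (1) then exceeds our bound by the factor $1+CD(1-\gamma)$. The diameter can be very large in a continuous space. If transition densities with respect to a fixed probability measure are bounded by a constant, then some region takes $\Omega(\mathcal N/|A|)$ steps to reach. A factor $D$ thus brings a covering number back into every task, which our bound avoids. For large $\Gamma$, expression (1) can be smaller than our bound, but Section 6 shows that it is then unattainable without further assumptions on the dynamics.

Our $H_{min}$ has the form of the one in [13], with $\alpha$ in place of $\Gamma$. We therefore require longer tasks, and pay more in phase 1, than [13] states for a large gap. A tolerance of order $\epsilon(1-\gamma)$, rather than $\epsilon$, is needed to transfer greedy policies without a gap. Indeed, the one-state tasks with rewards $(2\epsilon(1-\gamma),0)$ and $(0,2\epsilon(1-\gamma))$ have Q-functions at distance $2\epsilon(1-\gamma)$, yet the optimal policy of each loses $2\epsilon$ in the other.

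Lemmas 1 and 2 analyze phase 1, and Lemmas 3–6 analyze phase 2. We use two standard inequalities:

- **Azuma–Hoeffding.** If martingale differences lie conditionally in intervals of lengths $c_l$, their sum exceeds $x>0$ with probability at most $\exp(-2x^2/\sum c_l^2)$.
- **Ville.** A nonnegative supermartingale starting at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

Note that $\iota_1,\iota\ge3$.

### 5.1 Lemmas

**LEMMA 1.** *With probability at least $1-\mathcal N^2He^{-\iota_1}$, Algorithm 2 stops within $H_{min}$ steps.*

PROOF. Fix a region $X$ and a cell $z$. Put $\overline W(s)=\mathbf 1\{s\notin X\}\min_aW_X(s,a)$. Let $s_l'$ be the next state at the $l$-th travel step from $z$. Let $\chi_l$ be $\overline W(s_l')$ minus its conditional mean, with $\chi_l=0$ if there is no such step.

For each $n$, the squares of the weights $\eta(1-\eta)^{n-l}$, $l\le n$, sum to at most $\eta$. Hence

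$$\sum_{l\le n}\eta(1-\eta)^{n-l}\chi_l\le\tfrac12\tag{2}$$

fails with probability at most $e^{-1/(2\eta D^2)}=e^{-\iota_1}$. Assume (2) for all $X$, $z$ and $n\le H$.

We claim that $0\le f\le W_X$ as long as $X$ is open, during the first $H$ steps. Suppose this holds before the $n$-th update of $z$. Then $\bar f\le\overline W$ at all the updates so far. By Assumption 3, the target $\frac12+\bar f(s_l')$ of the $l$-th update is at most $W_X(z)-\frac12+\chi_l$ for every $l\le n$. The initial value $0$ is also at most $W_X(z)-\frac12$. Unrolling the updates and using (2) gives $f(z)\le W_X(z)$, which proves the claim. In particular, $0\le f\le D$ while any region is open.

Let $\Phi=\sum_zf(z)$, and let $x_t$ be the value of $\bar f(s_t)$ at the start of step $t$. A travel step leaves the open regions unchanged and increases an entry of $f$ by at most $\eta(D+\frac12)\le\frac14$. The value of $\bar f(s_{t+1})$ used in its update is therefore at least $x_{t+1}-\frac14$. So the step changes $\Phi$ by at least $\eta(\frac14+x_{t+1}-x_t)$, and a run of $\ell$ consecutive travel steps changes $\Phi$ by at least $\eta(\ell/4-D)$.

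Suppose a region is still open after $t\le H$ steps. At most $\mathcal Nm-1$ samples have been recorded, so the travel steps form at most $\mathcal Nm$ runs. Since $\Phi\le\mathcal ND$, there have been at most $4\mathcal ND/\eta+4\mathcal NmD$ travel steps. Thus $t\le H_{min}-1$. ∎

**LEMMA 2.** *The probability that Algorithm 2 stops and $\|\widehat Q-Q^*\|>\alpha$ is at most $2\mathcal Ne^{-\iota_1}$.*

PROOF. Fix a cell, and let its $l$-th sample be taken at $(s_l,a)$. The variables $r_l+\gamma V^*(s_l')-Q^*(s_l,a)$, padded with zeros if necessary, are martingale differences in intervals of length $2Q_{max}$. Their average over $l\le m$ exceeds $\xi$ in absolute value with probability at most $2e^{-\iota_1}$.

Suppose this happens for no cell. Since $Q^*$ varies by at most $\xi$ on a cell, $\|\widehat{\mathcal B}Q^*-Q^*\|\le2\xi$. By contraction, the fixed point is within $2\xi h=\alpha$ of $Q^*$. Clipping cannot increase this distance. ∎

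For the rest of this subsection, fix a task of phase 2, and suppose that some entry $\star$ satisfies $\|Q_\star-Q^*\|\le5\alpha=\beta B$. Nothing else about the task's dynamics will be used. Write $g_t,w_t,\lambda_t$ for $g_{\star,t},w_{\star,t},\lambda_{\star,t}$. Sums over $t$ run from $1$ to $H$ unless indicated otherwise. Put

$$G=\sum_t\lambda_tg_t .$$

**LEMMA 3.** *We have $\lambda_t\le\frac12$, and $\lambda_t\ge\theta/8$ whenever $w_t=2\theta$. Moreover,*

$$6\beta\sum_t\lambda_t\le\frac G4+1,\qquad 2(1-\gamma^2)\sum_t\lambda_{t-1}^2\le\frac G2+2 .$$

PROOF. The function $\phi$ is increasing and convex, with $\phi(0)\le1/H$ and $\phi(2\theta)=\frac\sigma8\ln(1+H)\in[\theta/8,\theta/4]$. This gives the first two claims. The inequality $x/(1+x)\le\min\{1,\ln(1+x)\}$ gives $\phi'\le\min\{1/8,\phi/\sigma\}$.

Since $0\le w_t-\gamma w_{t-1}\le g_t$, convexity yields

$$\phi(w_t)\le\phi(\gamma w_{t-1})+\phi'(w_t)g_t\le\gamma\lambda_{t-1}+\phi(0)+\phi'(w_t)g_t .$$

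For $t\ge2$, the second step uses $\phi(\gamma w)\le\gamma\phi(w)+(1-\gamma)\phi(0)$ and $\phi(w_{t-1})\le\lambda_{t-1}$. For $t=1$ it is immediate. The increments $e_t=\lambda_t-\gamma\lambda_{t-1}$ therefore satisfy

$$0\le e_t\le g_t\min\{1/8,\lambda_t/\sigma\}+1/H.$$

It follows that

$$(1-\gamma)\sum_t\lambda_t\le\sum_te_t\le G/\sigma+1,$$

$$(1-\gamma^2)\sum_t\lambda_{t-1}^2\le\sum_t(\lambda_t^2-\gamma^2\lambda_{t-1}^2)\le2\sum_t\lambda_te_t\le G/4+1.$$

Multiply the first inequality by $\sigma/4=6\beta h$ and the second by $2$. ∎

The next lemma expresses the cancellation between consecutive bets.

**LEMMA 4.** *Let $\lambda,\lambda'\in[0,\frac12]$ with $\lambda'\ge\gamma\lambda$. Let $0\le u\le v\le v+g\le1$ and $-\gamma u\le\rho\le1-\gamma$. Then*

$$\ln\frac{(1+\lambda(\rho+\gamma u))\,(1-\lambda(\rho+\gamma v))}{(1+\lambda'u)\,(1-\lambda'(v+g))}\ \ge\ \lambda'g-2(1-\gamma^2)\lambda^2 .$$

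PROOF. Both $\rho+\gamma u$ and $\rho+\gamma v$ lie in $[0,1]$. The derivative of the left side in $\rho$ is

$$\frac\lambda{1+\lambda(\rho+\gamma u)}-\frac\lambda{1-\lambda(\rho+\gamma v)}\le0,$$

so we may take $\rho=1-\gamma$. The derivative in $u$ then has the sign of $\gamma\lambda-\lambda'(1+\lambda(1-\gamma))\le0$, so we may take $u=v$. The left side becomes

$$\ln\frac{1-\lambda^2(1-\gamma+\gamma v)^2}{1-\lambda'^2v^2}+\ln\frac{1-\lambda'v}{1-\lambda'(v+g)} .$$

The second term is at least $\lambda'g$. For the first, use $(1-\gamma+\gamma v)^2\le\gamma^2v^2+1-\gamma^2$ and $\gamma\lambda\le\lambda'$. They show that the fraction is at least $1-x$, where $x=\frac43(1-\gamma^2)\lambda^2\le\frac13$. Finally, $\ln(1-x)\ge-\frac32x$ on $[0,\frac13]$. ∎

**LEMMA 5.** *With probability at least $1-(K+1)e^{-\iota}$, we have $G\le16K\iota$.*

PROOF. Define $\bar q_t,\bar y_t$ as $q_t,y_t$, but with entry $\star$ in place of $i_t$. The Bellman equation for $Q^*$ gives $|\mathbb E_t\bar y_t-\bar q_t|\le2\beta$. The chosen entry and all stakes are determined before the outcome of step $t$. Hence

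$$\mathbb E_t\frac{1+\lambda_{j,t}\bar y_t}{1+\lambda_{j,t}\bar q_t}\le e^{2\beta\lambda_{j,t}},\qquad \mathbb E_t\frac{1-\lambda_t\bar y_t}{1-\lambda_t\bar q_t}\le e^{4\beta\lambda_t}.$$

The first inequality makes each $\exp(Z_{\star,j})$ a supermartingale, and the second gives one more. By Ville's inequality, with probability at least $1-(K+1)e^{-\iota}$, entry $\star$ is never deactivated and

$$\sum_t\ln\frac{1-\lambda_t\bar y_t}{1-\lambda_t\bar q_t}\le\iota+4\beta\sum_t\lambda_t .\tag{3}$$

Work on this event. We bound from both sides the quantity

$$\Lambda=\sum_t\ln\frac{(1+\lambda_ty_t)(1-\lambda_t\bar y_t)}{(1+\lambda_tq_t)(1-\lambda_t\bar q_t)}.$$

*Upper bound.* A score rises by less than $\frac12$ in one step. Since $\star$ stays active, any other entry is deactivated as soon as one of its scores reaches $\iota$. Thus $\sum_iZ_{i,\star}\le K(\iota+\frac12)$ after step $H$. Adding (3) and using Lemma 3,

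$$\Lambda\le(K+1)\iota+\frac K2+6\beta\sum_t\lambda_t\le(K+1)\iota+\frac K2+\frac G4+1.\tag{4}$$

*Lower bound.* Pair each denominator with the preceding numerator:

$$F_t=\ln\frac{(1+\lambda_{t-1}y_{t-1})(1-\lambda_{t-1}\bar y_{t-1})}{(1+\lambda_tq_t)(1-\lambda_t\bar q_t)} .$$

For $t=1$ the numerator is $1$, since $\lambda_0=0$. The unpaired numerator of step $H$ is at least $\frac12$, so $\Lambda\ge\sum_tF_t-1$.

Put $u=q_t$, $v=1-V_\star(s_t)/B$ and $\rho=1-\gamma-r_{t-1}/B$, with $r_0=0$. Then $\bar q_t=v+g_t$ and $-\gamma u\le\rho\le1-\gamma$. Also $u\le v$, because $\star$ is active.

For $t\ge2$ we have $\bar y_{t-1}=\rho+\gamma v$. If $i_{t-1}$ is still active at step $t$, then $V_{i_{t-1}}(s_t)\le Q_{i_t}(s_t,a_t)$, so $y_{t-1}\ge\rho+\gamma u$. In this case, and for $t=1$, Lemma 4 gives

$$F_t\ge\lambda_tg_t-2(1-\gamma^2)\lambda_{t-1}^2 .$$

There are at most $K$ other steps. At those, replacing $y_{t-1}\ge0$ by $\rho+\gamma u\le1$ increases $F_t$ by at most $\ln\frac32<\frac12$. Summing and using Lemma 3,

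$$\Lambda\ge\frac G2-\frac K2-3 .$$

Together with (4), this gives $G/4\le(K+1)\iota+K+4\le4K\iota$. ∎

Lemma 5 concerns the losses along the observed trajectory, whereas mistakes are defined by expected future losses. One more martingale connects the two.

**LEMMA 6.** *With probability at least $1-(K+2)e^{-\iota}$, Algorithm 3 makes at most $257Kh\iota/\theta^2$ mistakes in the task.*

PROOF. Put

$$\Delta_t=\frac{V^*(s_t)-V_t^{\rm alg}}B\in[0,\tfrac12],\qquad g_t^*=\frac{V^*(s_t)-Q^*(s_t,a_t)}B\le g_t+2\beta .$$

The Bellman equations give $\Delta_t=g_t^*+\gamma\mathbb E_t\Delta_{t+1}$. Let $I_t=\mathbf 1\{\Delta_t>20\theta\}$, so that $M=\sum_tI_t$ is the number of mistakes. Define

$$\mu_t=(1-\gamma)\sum_{u=1}^t\gamma^{t-u}I_u\in[0,1],\qquad b_t=1-\mu_t\Delta_t\in[\tfrac12,1].$$

Then $\sum_t\mu_t\le M$.

Each ratio $(1-\gamma\mu_t\Delta_{t+1})/(b_t+\mu_tg_t^*)$ is positive and has conditional mean $1$. With probability at least $1-e^{-\iota}$, their product over $t\le H$ is therefore at most $e^\iota$. Assume this event and that of Lemma 5. With $\mu_0=0$, we have $1-\gamma\mu_{t-1}\Delta_t=b_t+(1-\gamma)I_t\Delta_t$. Regrouping the product gives

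$$\iota+\ln2\ \ge\ \sum_t\ln\frac{b_t+(1-\gamma)I_t\Delta_t}{b_t+\mu_tg_t^*}\ \ge\ 10(1-\gamma)\theta M-2\sum_t\mu_tg_t^*.\tag{5}$$

The last step uses $\ln(1+x)\ge x/2$ on $[0,1]$ and $\ln(1+x)\le x$.

Let $g_t'=w_t-\gamma w_{t-1}\ge0$. We have $g_t=g_t'$ unless $w_t=2\theta$, and in that case $\lambda_t\ge\theta/8$. Hence

$$g_t^*\le2\beta+g_t'+8\lambda_tg_t/\theta .$$

For every $u$,

$$\sum_{t=u}^\infty\gamma^{t-u}g_t'=(1-\gamma^2)\sum_{t=u}^\infty\gamma^{t-u}w_t-\gamma w_{u-1}\le4\theta .$$

Exchanging the order of summation gives $\sum_t\mu_tg_t'\le4(1-\gamma)\theta M$. Since $4\beta\le(1-\gamma)\theta$,

$$2\sum_t\mu_tg_t^*\le9(1-\gamma)\theta M+16G/\theta .$$

Substitute this into (5) and use $G\le16K\iota$ and $\theta\le1/40$. We obtain

$$(1-\gamma)\theta M\le\iota+\ln2+256K\iota/\theta\le257K\iota/\theta .\qquad∎$$

### 5.2 Proof of Main Theorem

PROOF. Since $C\le1/p_{min}$, the first $T_1$ tasks miss some cluster with probability at most $Ce^{-p_{min}T_1}\le\delta/4$.

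Apply Lemmas 1 and 2 to each of these tasks, conditionally on the past and on the adversary's choice. The total failure probability is at most $2T_1\mathcal N^2He^{-\iota_1}=\delta/4$. Outside this event, every exploration stops within $H_{min}$ steps and gives $\|\widehat Q-Q^*\|\le\alpha$. Greedy actions for $\widehat Q$ satisfy $V^*(s)-Q^*(s,a)\le2\alpha$, so the greedy policy loses at most $2\alpha h\le\epsilon$. Phase 1 thus contributes at most $T_1H_{min}$ mistakes.

Two estimates from the same cluster are within $3\alpha$ of each other, so $K\le C$. The optimal Q-function of a later task is within $2\alpha$ of an estimate from its cluster, and hence within $5\alpha$ of a library entry.

Lemma 6 now applies to each later task, again conditionally on the past and the adversary's choice. The total failure probability is at most $T(K+2)e^{-\iota}\le\delta/8$. Substituting $\theta=\epsilon/(40Q_{max})$ completes the proof. ∎

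**Remark.** Suppose only, as in [13], that each region can be reached in expected time at most $D$ by an arbitrary policy. Uniformly random actions then reach it within $2D$ steps with probability at least $\frac12|A|^{-2D}$. Use such actions for the travel steps. A Chernoff bound replaces Lemma 1, and Theorem 1 holds with $H_{min}=O(\mathcal NmD|A|^{2D})$ and the same per-task term.

## 6. LOWER BOUNDS

The bounds in this section apply to randomized algorithms as well.

### 6.1 The Per-task Term

With $\delta=1/H$, Theorem 1 also bounds the expected number of mistakes in each later task. The next theorem matches that bound up to the factor $\ln(CTH)$, even when the gap is large.

**THEOREM 2.** *There is an absolute constant $c_0>0$ with the following property. Let $C\ge2$, $\gamma\ge\frac12$, $1\le Q_{max}\le h$ and $\epsilon\le c_0Q_{max}$, and put $L=CQ_{max}^2h/\epsilon^2$. There is a distribution over four-state MDPs of diameter $O(h)$, with $C$ equally likely optimal Q-functions at pairwise distance at least $Q_{max}/6$, such that every algorithm makes at least $c_0L$ mistakes in expectation in every task of length $H\ge L$. This holds even if the algorithm knows the distribution.*

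PROOF. Put $\nu=72\epsilon/Q_{max}$ and $n=\lfloor C/(5000\nu^2)\rfloor$. For small $c_0$ we have $\nu\le1/50$ and $n\ge1$.

*Construction.* A task has a label $c\in[C]$ and a key $\kappa\in[50n]$, drawn uniformly and independently. Actions are pairs $(a,b)\in[C]\times[50n]$. There are two waiting states $\oplus,\ominus$ and two decision states $o,o'$. The task starts at $\ominus$. The reward is $(1-\gamma)Q_{max}$ at $\oplus$ and zero elsewhere.

- At a waiting state, the agent stays with probability $\gamma$. Otherwise it moves to $o'$ if $b=\kappa$, and to $o$ if $b\ne\kappa$.
- From a decision state, it moves to $\oplus$ or $\ominus$. If $a=c$, the probability of $\oplus$ is $\frac12+\nu$. If $a\ne c$, which we call a wrong decision, this probability is $\frac12$ from $o$ and $0$ from $o'$.

The Bellman equations have a solution with $V^*(o)=V^*(o')$ and $V^*(\oplus)-V^*(\ominus)=Q_{max}/(1+\gamma)$. So $V^*$ is the same in all tasks, and $Q^*$ depends only on $c$. A wrong decision loses at least $\nu Q_{max}/3=24\epsilon$ at either decision state. At $o'$ it loses at least $Q_{max}/6$, which gives the stated gap. The diameter is $O(h)$.

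*Wrong decisions.* Suppose that $t$ is a waiting step and that the next decision, at time $\tau$, is among the first $n$. Put $\zeta_t=\gamma^{\tau-t}$ if that decision is wrong. In all other cases put $\zeta_t=0$. The suboptimality at step $t$ is the expected discounted sum of action losses, so step $t\le H$ is a mistake whenever $\mathbb E_t\zeta_t>1/24$.

Let $Y=\sum_{t\ge1}\zeta_t\in[0,nh]$. A wrong decision after a wait of length $\ell$ contributes $\gamma+\dots+\gamma^\ell$ to $Y$. Waiting times are geometric with mean $h$ whatever the actions, so this sum has mean $\gamma/(1-\gamma^2)\ge h/3$.

Consider the reference MDP in which $\nu=0$ and no key works. Each decision is wrong for $C-1$ labels. The mean of $Y$ in the reference MDP, averaged over $c$, is therefore at least $nh/6$.

We restore the true MDP in two steps and compare the laws of the trajectory up to the $n$-th decision. First restore the bias $\nu$. Each decision with $a=c$ contributes at most $4\nu^2$ to the relative entropy of the reference law with respect to the new one. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $c$ is at most $\sqrt{2\nu^2n/C}\le1/50$.

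Next restore the key. Under the natural coupling, the trajectory changes only if one of the $n$ waits ends with $b=\kappa$. Averaged over $\kappa$, this has probability at most $1/50$. Thus, in the true task,

$$\mathbb EY\ge nh\big(\tfrac16-\tfrac1{25}\big)\ge nh/8 .$$

*Mistakes.* The $n$-th decision occurs at expected time at most $2nh$, and $H\ge L\ge48nh$. By Markov's inequality, steps after $H$ contribute at most $nh/24$ to $\mathbb EY$. There are $nh$ waiting steps before the $n$-th decision in expectation, so those with $\mathbb E_t\zeta_t\le1/24$ also contribute at most $nh/24$. Every remaining step with a nonzero contribution is a mistake and contributes at most $1$. The expected number of mistakes is at least $nh/24=\Omega(L)$. Earlier tasks are independent of $(c,\kappa)$, so the argument applies to every task. ∎

In a continuous space, the key can be stored in the state. The lower bound then holds even for a fixed set of MDPs.

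**COROLLARY 1.** *Take the parameters of Theorem 2. For every $T$ and every algorithm, there are $C$ fixed MDPs satisfying the four assumptions of [13, Section 4.1] on which $T$ uniformly drawn tasks cause at least $c_0LT/2$ mistakes in expectation. They have gap $\Gamma\ge Q_{max}/6$, diameter $O(h)$, and a covering number polynomial in $C$, $h$ and $Q_{max}/\epsilon$.*

PROOF. Append to the state a coordinate $x$ from an interval shorter than every neighborhood radius used in [13]. Keep different original states, and different actions, at distance $1$. Draw $x$ uniformly at the start of a task and whenever the agent leaves $o'$.

Divide the interval into $2T(H+1)$ equal pieces. Assign an independent uniform key to each piece, once and for all, and let the current key be that of the piece containing $x$. Each assignment defines exactly $C$ MDPs. Their Q-functions do not depend on $x$, so they are Lipschitz, and the claims about the gap, diameter and covering number follow.

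With probability at least $\frac12$, a task starts in a piece not seen before, whose key is uniform and independent of the past. The coupling in Theorem 2 uses the dynamics only until $o'$ is first entered, so that proof applies to such a task. The bound therefore holds on average over assignments, and hence for some assignment. ∎

Take $C=2$, $\gamma=\frac12$, a sufficiently large $H$ polynomial in $1/\epsilon$, and $\delta=1/H$. Theorem 1 of [13] would bound the expected number of mistakes by $\mathrm{poly}(1/\epsilon)+O(T\ln^2(1/\epsilon))$. Corollary 1 gives $\Omega(T/\epsilon^2)$, a contradiction for small $\epsilon$ and large $T$. The gap-dependent term (1) therefore needs an assumption on the dynamics beyond those listed in [13].

### 6.2 Short Tasks

**THEOREM 3.** *Let $k\ge3$ be an integer, and let $\epsilon=\frac14$, $h=2k$, $H=k4^k$ and $T=2^{k^2-k-2}$. For every algorithm there is a distribution over finite MDPs with $\mathcal N=\Theta(k^42^{8k})$ state-action pairs, satisfying Assumptions 1–3 with $C=2$, $p_{min}=2^{-k}$ and $D\le\mathcal N$, on which the algorithm makes at least $2^{k-1}T$ mistakes in expectation.*

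Thus the average cost per task remains $\mathcal N^{1/8-o(1)}$ or more over $\mathcal N^{\Omega(\log\mathcal N)}$ tasks. Without a condition on $H$, no polynomial initial cost can be combined with a per-task term polynomial in $C$, $h$, $1/\epsilon$ and $\ln(\mathcal NT)$.

PROOF. There are $n=2^kH$ actions. A state is a tuple $(t,a,b,x)$ consisting of the time $t\in[H]$, the previous action $a$, a coin $b\in\{0,1\}$ and a tag $x\in\mathbb Z_{k+1}$. Tasks start with $(t,a,b)=(1,1,0)$. After time $H$ comes a final state, from which the process jumps to a uniformly random state. With singleton regions, Assumption 3 holds with $D\le(H+1)|S|+1\le\mathcal N$.

Draw a secret $(a_1^*,\dots,a_H^*)\in[n]^H$ uniformly, once for all tasks. Step $t$ is a *hit* if $a_t=a_t^*$. Divide the $H$ steps into $4^k$ blocks of length $k$. A state is *good* if it begins a block or has $(a,b)=(a_{t-1}^*,1)$.

*The first cluster* has probability $2^{-k}$ and consists of one MDP. Its tags are independent and uniform. After a hit, the next coin is $1$ if the current state is good and $0$ otherwise. After any other action, the coin is fair. A hit from a good state at the last step of a block earns reward $1$, and all other rewards are zero. A reward therefore requires $k$ consecutive hits.

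*The second cluster* has no rewards, so all its members have $Q^*=0$. A member is specified by independent uniform offsets $\omega_1,\dots,\omega_H\in\mathbb Z_{k+1}$, drawn anew for each task. It keeps a counter $j\in\{0,\dots,k\}$, initially zero, and the tag at time $t$ is $j+\omega_t$ modulo $k+1$. On a hit with $j<k$, the next coin agrees with the first cluster's rule with probability

$$\frac{1/2-2^{j-k}}{1-2^{j-k}}.$$

The counter becomes $j+1$ on agreement and $k$ on disagreement. At all other steps, the coin is fair and the counter is unchanged. For fixed offsets the state determines the counter, so each member is an MDP.

Fix the secret. We claim that until the $k$-th hit of a task has been played, the agent sees zero rewards, independent uniform tags and independent fair coins. The tags are uniform and uninformative because each offset is used once. For the coins, we use induction. After $j<k$ hits that all agreed with the first cluster's rule, the posterior probability of that cluster is $2^{j-k}$. The next hit then agrees with probability

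$$2^{j-k}+(1-2^{j-k})\frac{1/2-2^{j-k}}{1-2^{j-k}}=\frac12,$$

and agreement doubles the posterior. After a disagreement, the task belongs to the second cluster and all later coins are fair. This proves the claim.

Let $E$ be the event that some task contains at least $k$ hits. Until $E$ occurs, the interaction can be coupled with one whose observations, and hence whose actions, are independent of the secret. Therefore

$$\Pr(E)\le T\binom Hkn^{-k}\le T2^{-k^2}.$$

Consider the start of a block in a task of the first cluster. The optimal value of the state reached after the block does not depend on the actions within it. Since $\gamma^{k-1}>\frac12$, this step is a mistake unless the conditional probability of earning the block's reward exceeds $\frac12$.

The expected number of such exceptions is at most twice the expected total reward. This is at most $2T4^k\Pr(E)\le2^{k-1}T$. The expected number of block starts in tasks of the first cluster is $2^kT$. At least $2^{k-1}T$ mistakes are therefore made in expectation, on average over the secret and hence for some fixed secret. ∎

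If the final state is made absorbing, the same proof applies to arbitrarily long tasks. Thus Assumption 3 cannot simply be dropped either.

## 7. CONCLUSION AND FUTURE WORK

Shared optimal Q-functions suffice for PAC transfer between continuous-state tasks. When tasks are long and explorable, the minimax cost of each later task is $\widetilde\Theta(CQ_{max}^2/(\epsilon^2(1-\gamma)))$. Attaining it requires neither shared dynamics nor a gap, and a large gap does not lower it.

We do not claim that the cost of phase 1 is optimal. It remains open how long tasks must be for a polynomial initial cost to suffice: Theorem 3 rules out lengths near $\mathcal N^{1/8}$, while Theorem 1 uses lengths at least linear in $\mathcal N$. We have also not optimized the constants or evaluated the algorithm empirically.
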